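\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pad}{pad}
\DeclareMathOperator{\Pad}{Pad}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Var}{Var}

\title{Learning One Sparse Neuron Requires Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
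A neuron that reads $k$ of its $n$ inputs, with weights $\pm1$, is described by $O(k\log n)$ bits.
We prove that for every $k=\omega(1)$, learning such a neuron from polynomially many Gaussian examples of unknown covariance requires $n^{1-o(1)}$ bits of memory.
More precisely, an algorithm with $s$ bits and $q$ passes over the data, where $qs\le n^{1-\beta}$, needs $n^{\Omega_\beta(\log k)}$ examples even to tell the true labels from random ones.
The bound is unconditional and also holds for sparse linear regression.
For Boolean halfspaces on $\log^2n$ of $n$ variables, a class that is far from mixing, it follows that the memory needed is $n^{1\pm o(1)}$, although polylogarithmic memory is enough when the input distribution is known.
\end{abstract}

\section{Introduction}
Moshkovitz and Tishby \cite{MT17} proposed to study the training of a neural network as a bounded-memory computation.
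From this point of view, a class that resembles a random one, which they call \emph{mixing}, is hard to learn.
Lower bounds of this kind are now well developed, both for one pass over the examples \cite{Raz16,MM17,Raz17,KRT17,GRT18} and for several \cite{LTWY23,Passes27}.
Their proofs use a large supply of nearly uncorrelated hypotheses.

Moshkovitz and Tishby expected the classes met in practice to be far from mixing, and they asked whether all such classes can be learned with bounded memory.
Steinhardt, Valiant and Wager \cite{SVW16} asked, in the same spirit, when the memory that represents a hypothesis is also enough to learn it.
For neural networks this is the question of overparameterization.
A trained network can often be pruned to a small fraction of its size \cite{FC19}, and it is debated whether the large network was needed in the first place \cite{LYMP21}.

In this paper we show that large memory can be necessary even when the target is a \emph{single sparse neuron}.
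The inputs are Gaussian in $\R^n$ with an unknown covariance, and the label is the sign of a signed sum of at most $k$ of them.
With enough memory, linear programming learns this target from $O(n)$ examples.
We prove that for every constant $\beta>0$, an algorithm with $n^{1-\beta}$ bits and $n^{c\log k}$ examples, where $c=c(\beta)>0$, has expected accuracy at most $\frac12+\frac1n$.
The algorithm may do any computation on each example and may output any hypothesis.
It may also reread the examples in the same order, as long as the number of passes times the memory is at most $n^{1-\beta}$.

We then turn to sparse halfspaces over $\{0,1\}^n$.
Every restriction of this class has mixing complexity $O(n)$.
For $k=\log^2n$ and any \emph{known} distribution, it can be learned from polynomially many examples with polylogarithmic memory \cite{DV08,SVW16}.
For an unknown distribution we show that the memory needed is $n^{1\pm o(1)}$, so storing the examples is essentially optimal.
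Thus the upper bounds of \cite{SVW16,GLM20} do not extend to unknown distributions, even with a polynomial loss.
The distribution-free algorithm of Feldman \cite{Fel17} uses memory that grows with the length of an example, and we see that such a dependence is unavoidable.

The earlier lower bounds we know of for these sparse problems fade as the number of examples grows.
Steinhardt and Duchi \cite{SD15} proved that sparse regression to constant error with $s$ bits needs $\Omega(kn/s)$ examples.
They also showed that $\tilde O(k)$ bits and polynomially many examples are enough when the covariance is the identity.
The tradeoffs of \cite{BBS22,GHPS26} for related problems are polynomial as well.
The bounds for sparse parities \cite{KRT17} and for sparse non-Gaussian components \cite{PGVSV27} can reach superpolynomial sample sizes, but only for problems that are also hard for statistical queries, which halfspaces are not.

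Our proof shows that the transition probabilities of the algorithm, over longer and longer stretches of time, are close to polynomials of one fixed degree.
Several ingredients come from earlier work.
Cutting time into intervals and paying for every memory state is due to Borodin and Cook \cite{BC82}.
Nested constructions whose costs multiply were used for feasibility problems with a separation oracle by Blanchard \cite{Bla24} and by Yu and Blanchard \cite{YB26}.
We use bounded polynomials and Chebyshev extrapolation as in the polynomial method of query complexity \cite{NS94,BCWZ99,KSW07}.
The new step is a random encoding that lowers the degree again each time that multiplying transition matrices has raised it.

\subsection{Paper overview}
Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:main} states the main theorem and applies it to neural networks.
Section~\ref{sec:hide} constructs the hard distributions.
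Section~\ref{sec:degree} introduces our notion of degree, and Section~\ref{sec:proof} uses it to prove the theorem.
Section~\ref{sec:can} treats Boolean halfspaces, their mixing complexity and the matching upper bound.
Section~\ref{sec:conclusions} lists the limitations of the result and some open problems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Learning}
A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries.
A \emph{$k$-sparse neuron} is a function $x\mapsto\sign\ip{\theta}{x}$ with $\theta$ $k$-sparse.
The learner gets independent labeled examples from a distribution that it does not know, and returns a hypothesis of any form.
The \emph{accuracy} of the hypothesis is the probability that it labels a fresh example correctly.

We write $[m]=\{1,\dots,m\}$, and $\varphi_v$ denotes the density of $\cN(0,v)$.
Logarithms are in base two, and all functions are assumed to be measurable.

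\subsection{Bounded-Memory Algorithms}
\begin{definition}[$(q,s)$-algorithm]
A \emph{$(q,s)$-algorithm} reads a list of examples $q\ge1$ times, in the same order, and keeps a memory state of $s\ge1$ bits.
The next state is an arbitrary function of the current state, the current example, the time, and a random string drawn at the start.
The output is an arbitrary function of the final state and the random string.
\end{definition}
Neither the random string nor the work space used within a step counts as memory.

We handle the passes by the standard device of guessing the state between them.

\begin{claim}\label{clm:matrix}
For a deterministic $(q,s)$-algorithm that accepts or rejects a list $z_1,\dots,z_N$, there are stochastic matrices $A_t(z)$ of order $\Lambda=2^{qs}$ such that the indicator of acceptance is the sum of a fixed set of entries of $A_1(z_1)\cdots A_N(z_N)$.
\end{claim}
\begin{proof}
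Let $A_t(z)$ be the tensor product, over the $q$ passes, of the transition matrices at position $t$ on example $z$.
The entry $((u_1,\dots,u_q),(v_1,\dots,v_q))$ of the product is $1$ if each pass $p$, when started in state $u_p$, ends in state $v_p$, and it is $0$ otherwise.
Sum the entries in which $u_1$ is the initial state, $u_{p+1}=v_p$ for all $p<q$, and $v_q$ is accepting.
\end{proof}

\section{Unlearnability of Sparse Neurons with Bounded Memory}\label{sec:main}
The main theorem is about distinguishing true labels from random labels, the two settings compared in the experiments of \cite{ZBHRV17}.
The algorithm is given a real label $Y$ that is extremely close to $\ip{\theta}{x}$.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$ there are constants $c,C,k_0>0$ such that the following holds for all $k_0\le k\le n$.
There are an integer $N$ with $n^{c\log k}+1\le N\le n^{C\log k}$ and a finite family of \emph{instances}.
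Each instance consists of a centered Gaussian vector $(x,Y)\in\R^n\times\R$ and a $k$-sparse $\theta\in\{-1,0,1\}^n$, and the family has these properties.
\begin{enumerate}
\item We have $Y\sim\cN(0,1)$. The difference $\ip{\theta}{x}-Y$ is independent of $Y$ and has standard deviation at most $1/(n^9N)$. Every coordinate of $x$ has variance at most $n^{C\log^2k}$.
\item The coordinates of $x$ outside the support of $\theta$ are independent of $Y$ and the coordinates inside it, taken together.
\item Let $Y'\sim\cN(0,1)$ be independent of $x$. Fix a $(q,s)$-algorithm with $qs\le n^{1-\beta}$. Let $p_{\rm true}$ and $p_{\rm rand}$ be the probabilities that it accepts $N$ independent copies of $(x,Y)$ and of $(x,Y')$, respectively. Then, over a uniformly random instance,
$$\E\,|p_{\rm true}-p_{\rm rand}|\le\frac1{2n}.$$
\end{enumerate}
\end{theorem}

By the first two items, $\E[Y\mid x]$ is a $k$-sparse linear function of $x$, and $Y$ differs from it by independent Gaussian noise of standard deviation at most $1/(n^9N)$.
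Each instance is therefore also a sparse linear regression problem with almost no noise.

\begin{corollary}\label{cor:learn}
Let a $(q,s)$-algorithm with $qs\le n^{1-\beta}$ get at most $n^{c\log k}$ examples from a random instance.
If the labels are $\sign\ip{\theta}{x}$, its expected accuracy is at most $\frac12+\frac1n$.
If the labels are $Y$, its hypothesis $h$ satisfies $\E(h(x)-Y)^2\ge1-2/\sqrt n$.
\end{corollary}
\begin{proof}
Given $N$ examples $(x,Y)$, run the learner on the first ones, with labels $\sign Y$.
Use the last example only at the end of the last pass, and accept if the hypothesis labels it correctly.
This is a $(q,s)$-algorithm with $p_{\rm rand}=\frac12$.
The density of $|Y|$ is at most $1$, so by item 1 we have $\Pr[\sign Y\ne\sign\ip{\theta}{x}]\le1/(n^9N)$.
Hence the expected accuracy is at most $\frac12+\frac1{2n}+n^{-9}\le\frac12+\frac1n$.

For regression, put $L=\sqrt n$ and accept with probability $\min\{(h(x)-Y)^2,L\}/L$ on the last example.
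For every real $a$,
$$\E\min\{(a-Y')^2,L\}\ge\E\min\{Y'^2,L\}\ge1-\frac{\E Y'^4}{4L}\ge1-\frac1L.$$
Thus $L\,p_{\rm rand}\ge1-1/L$, and the expected squared error is at least $L\,\E p_{\rm true}\ge1-1/L-L/(2n)$.
\end{proof}

\subsection{The Inability of a Small Network to Learn One Neuron}
Consider any method that trains a network on one example at a time.
Its state consists of the trainable weights, the pattern of connections, the variables of the optimizer and any stored examples.
Frozen random weights belong to the random string and cost nothing.
The method may compute a dense gradient at every step, and may prune and regrow connections by any rule.

Take $k=\log n$, so that the target has a description of $O(\log^2n)$ bits.
By Corollary~\ref{cor:learn}, if the state has $n^{0.99}$ bits, then no polynomial number of fresh examples gives a noticeable advantage over guessing.
The same is true with $n^{0.49}$ bits and $n^{0.49}$ epochs in a fixed order.
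So the memory needed in training is not bounded by any polynomial in the size of the network one is trying to find.

\section{Hiding a Neuron}\label{sec:hide}
We hide a number by adding to it a few much larger random numbers, which we call \emph{masks}.
The masks are published too, but at secret positions.
We do this to every entry of a long vector, then to every entry of the resulting vector, and so on for $r$ levels.
The original number remains a signed sum of $2^{O(r)}$ entries.

The intuition is as follows.
To find the masks of one entry, the learner has to search through the entries of the level below.
Each of those must first be unmasked by a search of its own.
A learner that cannot store the results has to repeat the searches, and so the costs of the levels multiply.

\subsection{Parameters}
Fix $\beta$, and let $\alpha=\beta/10$ and $g=\lceil12/\alpha\rceil$.
Asymptotic notation may depend on $\beta$.
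We take $k_0$, and hence $k$ and $n$, sufficiently large.
Let $r$ be the largest integer such that
$$(2g+1)^r(\kappa+1)\le k^\alpha,\qquad\text{where}\quad\kappa=\left\lceil\frac{13+(r+10)(rg+3)}{\alpha}\right\rceil.$$
Since $\kappa=O(r^2)$, we have $r=\Theta(\log k)$.
Define
\begin{gather*}
Q=n^{r+10},\qquad Q_*=Q^{rg+2},\qquad\epsilon=Q^{-(rg+3)},\qquad b=\lceil n^\alpha\rceil,\\
m_r=\left\lfloor\frac{n}{(2g+1)^r(\kappa b+1)}\right\rfloor,\qquad m_{j-1}=(2g+1)m_j\quad(1\le j\le r),\\
R=\lfloor n^\alpha\rfloor,\qquad r_1=r-\lceil1/\alpha\rceil,\qquad N=R^{r_1}.
\end{gather*}
Then $N=n^{\Theta(\log k)}$.
The denominator in $m_r$ is at most $2n^{2\alpha}$, and we get
\begin{equation}\label{eq:params}
n^{1-3\alpha}\le m_j\le n,\qquad m_0(\kappa b+1)\le n,\qquad Q\ge n^{10}N,\qquad\epsilon b^\kappa\ge n^{13}.
\end{equation}

\subsection{The Instances}
An instance is specified by the following independent and uniform choices:
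\begin{itemize}
\item for each $j\in[r]$, an injection $\pi_j$ from $[m_j]\times[g]$ into the \emph{pool} $[m_{j-1}]\setminus[m_j]$, which has $2gm_j$ positions;
\item for each $i\in[m_0]$, a vector $a_i\in[b]^\kappa$.
\end{itemize}
These choices are common to all the examples.
The other random variables below are independent and are drawn afresh for each example.

We start from the vector $(Y,0,\dots,0)\in\R^{m_r}$.
For $j=r,\dots,1$ we replace the current $w\in\R^{m_j}$ by $v\in\R^{m_{j-1}}$, where
\begin{equation}\label{eq:level}
v_i=w_i+\sum_{c=1}^g\gamma_{j,i,c},\qquad v_{\pi_j(i,c)}=\gamma_{j,i,c}\qquad(i\in[m_j],\ c\in[g]),
\end{equation}
and the other entries of $v$ are $0$.
The mask $\gamma_{j,i,c}$ is a centered Gaussian with standard deviation $Q^{(r-j)g+c}$.

A last step prevents the learner from exploiting the fine structure of a single example.
For each entry $w_i$ of the resulting $w\in\R^{m_0}$, draw $y_{i,c,e}\sim\cN(0,(1-\epsilon^2)/\kappa)$ for $c\in[\kappa]$ and $e\in[b]$, draw $\nu_i\sim\cN(0,\epsilon^2)$, and put
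\begin{equation}\label{eq:base}
z_i=\frac{w_i}{Q_*}+\sum_{c=1}^\kappa y_{i,c,a_i(c)}+\nu_i.
\end{equation}
The $i$th \emph{block} of $x$ consists of $Q_*z_i$ and the $\kappa b$ numbers $Q_*y_{i,c,e}$.
We complete $x$ to $n$ coordinates with independent standard Gaussians.

\begin{claim}\label{clm:sparse}
The instances satisfy items 1 and 2 of Theorem~\ref{thm:main}.
\end{claim}
\begin{proof}
All the steps are linear, so $(x,Y)$ is a centered Gaussian vector.
By \eqref{eq:level}, $w_i=v_i-\sum_cv_{\pi_j(i,c)}$, and different values of $i$ use disjoint positions.
Expanding the entry $Y$ in this way gives a tree, and $Y$ is a signed sum of its $(g+1)^r$ leaves at level $0$.
By \eqref{eq:base}, $w_i+Q_*\nu_i$ is a signed sum of $\kappa+1$ coordinates of block $i$.
This defines $\theta\in\{-1,0,1\}^n$ with $(g+1)^r(\kappa+1)\le k$ nonzero entries.

The difference $\ip{\theta}{x}-Y$ is a signed sum of at most $n$ of the variables $Q_*\nu_i$.
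Its standard deviation is at most $\sqrt n/Q\le1/(n^9N)$.
An entry at level $0$ is a sum of at most $rg+1$ independent terms of variance at most $Q^{2rg}$.
Hence every coordinate of $x$ has variance at most $2Q_*^2=n^{O(\log^2k)}$.

Finally, $Y$ and the coordinates in the support of $\theta$ are functions of $Y$, the masks of the tree, and the variables $y_{i,c,a_i(c)}$ and $\nu_i$ of its leaves.
None of these enters any other coordinate.
\end{proof}

\subsection{Exact Masks}
A Gaussian mask hides a number only approximately.
For the analysis we change the addition on a rare event, by a reflection coupling, so that it becomes a perfect one-time pad.
Given $\gamma\sim\cN(0,\rho^2)$ and an independent uniform $\xi\in[0,1]$, define for $w\in\R$
$$\pad(w)=\begin{cases}w+\gamma&\text{if }\ \xi\,\varphi_{\rho^2}(\gamma)\le\varphi_{\rho^2}(w+\gamma),\\-\gamma&\text{otherwise.}\end{cases}$$
Let $\Pad_{j,i}(w)$ be the result of applying this operation $g$ times in succession, with the masks $\gamma_{j,i,1},\dots,\gamma_{j,i,g}$ and independent variables $\xi_{j,i,1},\dots,\xi_{j,i,g}$.

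For $j\ge1$, let $\Enc_j$ be the map \eqref{eq:level} with $v_i=\Pad_{j,i}(w_i)$ in place of the sum.
Let $\Enc_0$ be the map from $w\in\R^{m_0}$ to $x$, with the term $w_i/Q_*$ in \eqref{eq:base} clipped to the interval $[-1/Q,1/Q]$.

\begin{claim}\label{clm:pad}
\begin{enumerate}
\item[(a)] For every $c\in[g]$, the joint distribution of $\Pad_{j,i}(w)$ and the masks $(\gamma_{j,i,c'})_{c'\ne c}$ is the same for all $w\in\R$.
\item[(b)] The vector $\Enc_0\circ\dots\circ\Enc_r(Y,0,\dots,0)$ equals $x$, except with probability at most $2n/Q$.
\end{enumerate}
\end{claim}
\begin{proof}
Write $\varphi=\varphi_{\rho^2}$.
The two cases contribute $\min\{\varphi(z-w),\varphi(z)\}$ and $\max\{\varphi(z)-\varphi(z-w),0\}$ to the density of $\pad(w)$ at $z$.
Thus $\pad(w)\sim\cN(0,\rho^2)$ for every $w$.
The probability of the second case is the total variation distance between $\cN(0,\rho^2)$ and $\cN(w,\rho^2)$, which is at most $|w|/\rho$.

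It follows that the output of the $c$th operation is independent of the earlier masks, and that its distribution does not depend on $w$.
The value $\Pad_{j,i}(w)$ is a function of this output and the randomness of the later operations.
This proves (a).

In (b), the input of each operation is $0$ or a centered Gaussian whose standard deviation is at most $1/Q$ times that of the mask.
So the second case has probability at most $1/Q$.
An entry at level $0$ has standard deviation at most $Q^{rg}$, so it is clipped with probability at most $1/Q$.
There are $\sum_{j\ge1}gm_j\le n$ operations and $m_0\le n$ such entries.
\end{proof}

\section{Degree}\label{sec:degree}
We want to measure how many entries of level $j$ an algorithm uses together.
To do so we vary the distribution of these entries and regard the transition probabilities of the algorithm as functions of that distribution.

\subsection{Words}
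Fix one probability space that carries independent $Y,Y'\sim\cN(0,1)$ and all the variables $\gamma_{j,i,c}$ and $\xi_{j,i,c}$.
A word is a tuple of \emph{random variables} on this space.

\begin{definition}[words]
Let $\cW_r=\{0,Y,Y'\}^{m_r}$.
For $j=r,\dots,1$ and $w\in\cW_j$, let
$$\cA(w)=\{0\}\cup\{\Pad_{j,i}(w_i):i\in[m_j]\}\cup\{\gamma_{j,i,c}:i\in[m_j],\,c\in[g]\},$$
and let $\cW_{j-1}=\bigcup_{w\in\cW_j}\cA(w)^{m_{j-1}}$.
\end{definition}

The sets $\cW_j$ are finite and do not depend on the instance.
For $j\ge1$, the map $\Enc_j$ sends $\cW_j$ into $\cW_{j-1}$, and its randomness is independent of $(Y,w)$ for every $w\in\cW_j$.
Most words never arise in an instance; for example, a word may repeat one mask many times.
We need them because the transition probabilities stay in $[0,1]$ on these words as well.

For $J\subseteq[m_j]$, let $w^J\in\cW_j$ be the word $w$ with all entries outside $J$ replaced by $0$.

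\begin{definition}[degree]
A function $p:\cW_j\to\R$ is \emph{invariant} if $p(w)$ depends only on the joint distribution of $(Y,w)$.
It has \emph{degree at most $d$} if it is a sum of functions each of which depends on at most $d$ entries of $w$.
For $f:\cW_j\to\R$, let
$$\err_d(f)=\min\{\|f-p\|_\infty:\ p\text{ is invariant and has degree at most }d\}.$$
\end{definition}

Sums and products of invariant functions are invariant, and the degree of a product is at most the sum of the degrees.
If $p$ is invariant, then so is $p\circ\Enc_j$.
For $I\subseteq[m_j]$ put
$$\partial_If(w)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(w^J).$$
By M\"obius inversion, $f=\sum_I\partial_If$.
If $f$ is invariant, then $\partial_If(w)$ depends only on the distribution of $(Y,(w_i)_{i\in I})$.

There are few such distributions, and this lets us pass from a single word to all words at once.

\begin{claim}\label{clm:types}
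For $I\subseteq[m_j]$, the distribution of $(Y,(w_i)_{i\in I})$ takes at most $n^{2|I|}$ values as $w$ ranges over $\cW_j$.
\end{claim}
\begin{proof}
For $j=r$ there are at most $3^{|I|}$ values.
Assume the claim for $j$.
Let $v\in\cA(w)^{m_{j-1}}$ with $w\in\cW_j$, and let $I\subseteq[m_{j-1}]$ have size $t$.
Give each entry of $v$ in $I$ a name: $0$, or $(i,0)$ for $\Pad_{j,i}(w_i)$, or $(i,c)$ for $\gamma_{j,i,c}$.
There are at most $(1+(g+1)m_j)^t\le n^t$ lists of names.

Let $I^*$ be the set of $i$ for which all $g+1$ names $(i,0),\dots,(i,g)$ occur, so that $|I^*|\le t/2$.
If $i\notin I^*$, then either $\Pad_{j,i}(w_i)$ or one of its masks is absent.
By Claim~\ref{clm:pad}(a), applied conditionally on all the other randomness, we can replace $w_i$ by $0$ without changing the distribution in question.
Hence that distribution is determined by the list of names and the distribution of $(Y,(w_i)_{i\in I^*})$.
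This leaves at most $n^t\cdot n^{2(t/2)}$ possibilities.
\end{proof}

\begin{corollary}\label{cor:truncate}
Let $D\ge0$ be an integer and let $P$ be a random invariant function on $\cW_j$.
Suppose that $\E|\partial_IP(w)|\le2^{t+1}n^{-6t}$ for every word $w$ and every set $I$ of size $t>D$.
Then $\E\,\err_D(P)\le n^{-2(D+1)}$.
\end{corollary}
\begin{proof}
The function $\sum_{|I|\le D}\partial_IP$ is invariant and has degree at most $D$.
For each $I$, the maximum of $|\partial_IP(w)|$ is at most the sum of its values over a fixed set of words that represent the distributions in Claim~\ref{clm:types}.
Therefore
$$\E\,\err_D(P)\le\sum_{|I|>D}\E\max_w|\partial_IP(w)|\le\sum_{t>D}n^t\cdot n^{2t}\cdot2^{t+1}n^{-6t}\le n^{-2(D+1)}.\qedhere$$
\end{proof}

\subsection{Coefficients of Bounded Polynomials}
We use the extremal property of the Chebyshev polynomial $T_m$ \cite{Riv90}.
If a real polynomial of degree at most $m$ is bounded by $1$ in absolute value on $[-1,1]$, then at $\pm(1+\mu)$, for $\mu\ge0$, it is bounded by $T_m(1+\mu)\le e^{m\sqrt{2\mu}}$.

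\begin{claim}\label{clm:coeff}
Let $\psi(u)=\sum_S\psi_S\prod_{i\in S}u_i$ be a multilinear polynomial of degree at most $d$, with $|\psi|\le1$ on $\{0,1\}^M$.
For $1\le\ell\le d$,
$$\sum_{|S|=\ell}\psi_S^2\le\left(\frac{21d}{\ell}\right)^{2\ell}.$$
\end{claim}
\begin{proof}
Write $\psi(u)=\sum_S\psi_S(\lambda)\prod_{i\in S}(u_i-\lambda)$ and $\Phi(\lambda)=\sum_{|S|=\ell}\psi_S(\lambda)^2$.
Then $\Phi$ is a polynomial of degree at most $2d$, and we need to bound $\Phi(0)$.
If the $u_i$ are independent bits of mean $\lambda$, orthogonality gives $(\lambda(1-\lambda))^\ell\,\Phi(\lambda)\le\E\psi^2\le1$.

Put $\lambda_0=\ell^2/(4d^2)\le1/4$.
On $[\lambda_0,1/2]$ we have $0\le\Phi\le(2/\lambda_0)^\ell$.
The increasing affine map from this interval onto $[-1,1]$ sends $0$ to $-(1+\mu)$, where $\mu=2\lambda_0/(1/2-\lambda_0)\le8\lambda_0$.
Hence
$$\Phi(0)\le(2/\lambda_0)^\ell\,e^{8d\sqrt{\lambda_0}}=(8e^4d^2/\ell^2)^\ell,$$
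and $8e^4<21^2$.
\end{proof}

\section{Bounded Memory Implies Low Degree}\label{sec:proof}
In this section we prove item 3 of Theorem~\ref{thm:main}.
We first show that the transition probabilities on one example have low degree.
We then show that each level of masks lowers the degree by a polynomial factor.
In both steps the expected error is exponentially small in the degree, so we can sum it over all memory states.

\subsection{One Example}
\begin{claim}\label{clm:one}
Let $f:\R^n\times\R\to[-1,1]$, and for $w\in\cW_0$ let $P(w)=\E f(\Enc_0(w),Y)$.
For every integer $D\ge0$, over the choice of $a_1,\dots,a_{m_0}$,
$$\E\,\err_D(P)\le n^{-2(D+1)}.$$
\end{claim}
\begin{proof}
Consider one block, divided by $Q_*$, and drop the index $i$.
Let $\mu$ be the distribution of $(y,z)$ in which $y$ is as in \eqref{eq:base} and $z\sim\cN(0,2)$ is independent of $y$.
Write $\sigma_a=\sum_cy_{c,a(c)}$.
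If the secret vector is $a$ and the clipped shift is $u$, then the block has density
$$p_{a,u}(y,z)=\varphi_{\epsilon^2}(z-u-\sigma_a)/\varphi_2(z)$$
with respect to $\mu$.

We compute the inner product of $p_{a,u}$ and $p_{a',u'}$ in $L^2(\mu)$.
Let $Z$ be the sum of the terms common to $\sigma_a$ and $\sigma_{a'}$, and let $\tau^2=1-\Var Z$.
Then $\tau=\epsilon$ if $a=a'$, and $1/\kappa\le\tau^2\le1$ otherwise.
Averaging the product of the two numerators over the terms that are not common gives
$$\varphi_{\tau^2}(z-u-Z)\,\varphi_{\tau^2}(z-u'-Z)=\varphi_{2\tau^2}(u-u')\,\varphi_{\tau^2/2}\big(z-\tfrac{u+u'}2-Z\big).$$
Averaging over $Z$ and integrating over $z$, we get
\begin{align*}
\ip{p_{a,u}}{p_{a',u'}}&=\varphi_{2\tau^2}(u-u')\int\frac{\varphi_{1-\tau^2/2}(z-\frac{u+u'}2)}{\varphi_2(z)}\,dz\\
&=\frac{2}{\tau\sqrt{2+\tau^2}}\exp\left(\frac{(u+u')^2}{4(2+\tau^2)}-\frac{(u-u')^2}{4\tau^2}\right).
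\end{align*}

Let $\delta_{a,u}=p_{a,u}-p_{a,0}$, where $|u|\le1/Q$, and put $\eta=u^2/(2+\tau^2)$.
Then
$$\ip{\delta_{a,u}}{\delta_{a',u}}=\frac{2}{\tau\sqrt{2+\tau^2}}\Big[(e^\eta-1)+2\big(1-e^{\eta/4-u^2/(4\tau^2)}\big)\Big].$$
The bracket lies between $0$ and $\min\{3,\ u^2+u^2/(2\tau^2)\}$.
So the inner product is nonnegative, and it is at most $5/\epsilon$ for $a=a'$ and at most $3\kappa^{3/2}/Q^2$ for $a\ne a'$.

Consider the operator $F\mapsto(\ip{F}{\delta_{a,u}})_a$ from $L^2(\mu)$ to $L^2$ of the uniform distribution on $[b]^\kappa$.
Its squared norm is $b^{-\kappa}$ times the largest eigenvalue of the Gram matrix above.
Bounding this eigenvalue by the largest row sum and using \eqref{eq:params}, we see that the squared norm is at most
$$\frac{5}{\epsilon b^\kappa}+\frac{3\kappa^{3/2}}{Q^2}\le n^{-12}.$$

Now fix a word $w$ and a set $I$ of size $t$, and condition on the $a_i$ with $i\notin I$.
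Let $F_Y$ be the function of the blocks in $I$ obtained by averaging $f(\cdot,Y)$ over all other coordinates, with shift $0$ in the other blocks.
It is bounded by $1$ and does not depend on $(a_i)_{i\in I}$.
Given the values of $Y$ and $w$ the blocks are independent, and therefore
$$\partial_IP(w)=\E_{Y,w}\Big\langle F_Y,\ \bigotimes_{i\in I}\delta_{a_i,u_i}\Big\rangle,$$
where $u_i$ is the clipped value of $w_i/Q_*$.
The norm of a tensor product of operators is the product of their norms.
Hence, for all values of $Y$ and $w$, the inner product has root mean square at most $n^{-6t}$ over $(a_i)_{i\in I}$.
Thus $\E|\partial_IP(w)|\le n^{-6t}$.
Since $P$ is invariant, Corollary~\ref{cor:truncate} applies.
\end{proof}

\subsection{One Level of Masks}
A function can notice the entry $w_i$ only through a term that contains all $g$ of its masks.
A bounded function of low degree cannot put much weight on the terms that contain many masks placed at random.
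The next claim makes this precise.

\begin{claim}\label{clm:collapse}
Let $j\in[r]$, and let $f:\cW_{j-1}\to[-1,1]$ be fixed.
Let $d,D\ge0$ be integers with $d^2\le(D+1)\,m_j\,n^{-\alpha}$.
Then, over the choice of $\pi_j$,
$$\E\,\err_D(f\circ\Enc_j)\le\err_d(f)+n^{-2(D+1)}.$$
\end{claim}
\begin{proof}
Let $p$ attain the minimum in $\err_d(f)$.
Since $\err_d(f)\le1$, we have $|p|\le2$.
Let $P=p\circ\Enc_j$.
By Corollary~\ref{cor:truncate}, it is enough to show that $\E|\partial_IP(w)|\le2^{t+1}n^{-6t}$ for a fixed $w\in\cW_j$ and a fixed $I$ of size $t>D$.

Let $U=I\times[g]$ and $\ell=|U|=gt$.
For $J\subseteq I$ and $T\subseteq U$, let $v(J,T)\in\cW_{j-1}$ be the word $\Enc_j(w^J)$ with the entries at the positions $\pi_j(U\setminus T)$ replaced by $0$.
Suppose that $T\ne U$, and take $(i,c)\in U\setminus T$.
By Claim~\ref{clm:pad}(a), the distribution of $(Y,v(J,T))$ does not depend on whether $i\in J$.
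Since $p$ is invariant, it follows that $\sum_J(-1)^{|I\setminus J|}p(v(J,T))=0$.
For $T=U$ the same sum equals $\partial_IP(w)$.
Therefore
\begin{equation}\label{eq:G}
\partial_IP(w)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}G_J,\qquad\text{where}\quad G_J=\sum_{T\subseteq U}(-1)^{|U\setminus T|}p(v(J,T)).
\end{equation}

Condition on the values of $\pi_j$ outside $U$.
This leaves $M=gm_j+\ell$ free positions in the pool, and $\pi_j$ maps $U$ into them uniformly.
We generate this map in two stages.
First choose uniformly at random $\ell$ disjoint \emph{cells} of free positions, one for each $(i,c)\in U$, each of size $\lfloor M/\ell\rfloor\ge M/(2\ell)$.
Then choose $\pi_j(i,c)$ uniformly in its cell.
Condition on the cells as well.

Fix $J$, and introduce a bit for every position in a cell.
A setting of the bits defines a word in $\cA(w^J)^{m_{j-1}}$, as follows.
Outside the free positions it agrees with $\Enc_j(w^J)$.
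A position in the cell of $(i,c)$ holds $\gamma_{j,i,c}$ if its bit is $1$.
All other free positions hold $0$.

The value of $p$ on this word is a multilinear polynomial in the bits, of degree at most $d$ and bounded by $2$.
This polynomial does not depend on the second stage, and $G_J$ is its coefficient on the set $\pi_j(U)$.
If $\ell>d$, then $G_J=0$.
Otherwise we apply Claim~\ref{clm:coeff}.
The set $\pi_j(U)$ is uniform among at least $(M/(2\ell))^\ell$ distinct sets of size $\ell$, so
$$\E G_J^2\le4\left(\frac{21d}{\ell}\right)^{2\ell}\left(\frac{2\ell}{M}\right)^\ell\le4\left(\frac{882\,d^2}{g^2\,t\,m_j}\right)^{gt}\le4n^{-\alpha gt}\le4n^{-12t}.$$
Here we used $g^2\ge882$ and $t\ge D+1$.
Thus $\E|G_J|\le2n^{-6t}$, and \eqref{eq:G} gives the required bound.
\end{proof}

\subsection{Proof of the Main Theorem}
We alternate two operations.
Joining $R$ consecutive time intervals multiplies the degree by $R$, and moving up one level divides it by $R$ again.
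Once a single interval covers all the examples, a few more levels bring the degree down to zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{clm:sparse}, only item 3 remains.
By averaging over the random string, we may assume that the algorithm is deterministic.
Let $A_t$ be its matrices from Claim~\ref{clm:matrix}, of order $\Lambda\le2^{n^{1-\beta}}$.

For an interval $T\subseteq[N]$ and a word $w\in\cW_j$, define the stochastic matrix
$$K_j^T(w)=\prod_{t\in T}\E\,A_t\big(\Enc_0\circ\dots\circ\Enc_j(w),\ Y\big),$$
with the factors in increasing order of $t$.
This is the expected product of the matrices of $T$ on independent examples generated from $w$.
It depends on the instance only through $(a_i)_i$ and $\pi_1,\dots,\pi_j$, and it satisfies $K_j^T=K_{j-1}^T\circ\Enc_j$.
The probability $F_j(w)$ that the algorithm accepts $N$ such examples is the sum of a fixed set of entries of $K_j^{[N]}(w)$.

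Let $B=\lfloor n^{1-9\alpha}\rfloor$.
For $0\le j\le r_1$, cut $[N]$ into intervals of length $R^j$.
Let $e_j$ be the maximum of $\err_B$ over all entries of $K_j^T$ and all these intervals $T$.
By Claim~\ref{clm:one},
$$\E e_0\le N\Lambda^2n^{-2B}.$$

Now let $1\le j\le r_1$, and let $T$ be one of the intervals of length $R^j$.
Then $K_{j-1}^T=K_1'\cdots K_R'$, where $K_l'$ is the matrix at level $j-1$ of the $l$th subinterval of $T$.
Replace each entry of $K_l'$ by a best invariant approximation of degree at most $B$.
This gives matrices $K_l'+E_l$, where the entries of $E_l$ are at most $e_{j-1}$ in absolute value.
The entries of $\prod_l(K_l'+E_l)$ are invariant and have degree at most $RB$.

In the expansion of this product, a term with $t$ error factors alternates them with $t+1$ stochastic matrices, some of which may be the identity.
Its entries are therefore at most $(\Lambda^2e_{j-1})^t$ in absolute value.
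Hence every entry $f$ of $K_{j-1}^T$ satisfies
$$\err_{RB}(f)\le\min\{1,\ (1+\Lambda^2e_{j-1})^R-1\}\le2R\Lambda^2e_{j-1}.$$

The function $f$ does not depend on $\pi_j$.
By \eqref{eq:params} we have $R^2B\le n^{1-7\alpha}\le m_jn^{-\alpha}$, so Claim~\ref{clm:collapse} applies with $d=RB$ and $D=B$.
Summing over at most $N\Lambda^2$ pairs of an interval and an entry, we get
$$\E e_j\le N\Lambda^2\big(2R\Lambda^2\,\E e_{j-1}+n^{-2B}\big).$$
By induction, $\E e_j\le(3RN\Lambda^4)^{j+1}n^{-2B}$, and so
$$\E\,\err_B(F_{r_1})\le\Lambda^2(3RN\Lambda^4)^{r_1+1}n^{-2B}\le n^{-2}.$$
For the last inequality, note that $r=O(\log n)$ and $N\le n^r$.
The logarithm of the factor in front of $n^{-2B}$ is thus $O(n^{1-10\alpha}\log n)$, which is $o(B)$.

Put $d_{r_1}=B$, and $d_j=\lfloor d_{j-1}n^{-\alpha}\rfloor$ for $r_1<j\le r$.
Since $r-r_1\ge1/\alpha$ and $B<n$, we have $d_r=0$.
Since $d_{j-1}\le B\le m_jn^{-2\alpha}$, we also have $d_{j-1}^2\le(d_j+1)m_jn^{-\alpha}$.
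We apply Claim~\ref{clm:collapse} to $F_j=F_{j-1}\circ\Enc_j$ for each of these values of $j$, and obtain
$$\E\,\err_0(F_r)\le(\lceil1/\alpha\rceil+1)\,n^{-2}.$$

A function of degree $0$ is constant, so
$$|F_r(Y,0,\dots,0)-F_r(Y',0,\dots,0)|\le2\err_0(F_r).$$
For the first word the inputs are generated from the label, and for the second they are generated from an independent copy of it.
By Claim~\ref{clm:pad}(b), the two values are within $2nN/Q\le2n^{-9}$ of $p_{\rm true}$ and $p_{\rm rand}$, respectively.
Therefore
$$\E|p_{\rm true}-p_{\rm rand}|\le2(\lceil1/\alpha\rceil+1)n^{-2}+4n^{-9}\le\frac1{2n}.\qedhere$$
\end{proof}

\section{What Can be Learned}\label{sec:can}
To compare the lower bound with mixing and with known algorithms, we pass to a finite class.
Let $\cH_{n,k}$ be the class of halfspaces $\sign(\ip{\theta}{x}-\theta_0)$ over $\{0,1\}^n$ with $\theta\in\R^n$ $k$-sparse.
There are $2^{O(k^2)}$ halfspaces on $k$ given bits, so $\log|\cH_{n,k}|=O(k\log n+k^2)$.

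\begin{corollary}\label{cor:boolean}
For every $\beta\in(0,1)$ there are $c',K_0>0$ such that the following holds for $K_0\log n\le k\le n$.
For every $(q,s)$-algorithm with $qs\le n^{1-\beta}$ that uses at most $n^{c'\log(k/\log n)}$ examples, there are a distribution and a target in $\cH_{n,k}$ on which its expected accuracy is at most $\frac12+n^{-1/2}$.
\end{corollary}
\begin{proof}
Let $k'=\lfloor\sqrt{k/\log n}\rfloor$, let $L=\lceil C'\log^2k'\cdot\log n\rceil$ for a large constant $C'$, and let $n'=\lfloor n/L\rfloor$.
If $K_0$ is large, then $k'L\le k$, $k'\le n'$ and $n^{1-\beta}\le(n')^{1-\beta/2}$.
Apply Theorem~\ref{thm:main} with $n'$, $k'$ and $\beta/2$.

Put $H=(n')^{10}N$.
Clip each coordinate of $x$ at $\pm H(n')^{C\log^2k'}$ and round it to a multiple of $1/H$, obtaining $\tilde x$.
Write each coordinate of $\tilde x$, shifted to be nonnegative, in binary; for large $C'$ this takes at most $L$ bits.
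Complete the result to $n$ bits with zeros.
Then $\ip{\theta}{\tilde x}$ is an affine function of at most $k'L$ bits, so its sign belongs to $\cH_{n,k}$.

Some coordinate is clipped with probability at most $n'/H$.
Otherwise $|\ip{\theta}{\tilde x-x}|\le n'/H$.
By item 1 of the theorem, $\sign\ip{\theta}{\tilde x}\ne\sign Y$ with probability at most $3n'/H=3/((n')^9N)$.
The proof of Corollary~\ref{cor:learn} now bounds the expected accuracy on a random instance by $\frac12+\frac1{n'}\le\frac12+n^{-1/2}$.
\end{proof}

\subsection{The Class is Far from Mixing}
We recall the definition from \cite{MT17}.
View a class $\cH$ over $\cX$ as a bipartite graph with an edge $(h,x)$ whenever $h(x)=1$.
Let $\mathrm d_{\min}$ be the least $\mathrm d$ such that $|e(S,T)-|S||T|/2|\le\mathrm d\sqrt{|S||T|}$ for all $S\subseteq\cX$ and $T\subseteq\cH$, where $e(S,T)$ counts the edges between $S$ and $T$.
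The \emph{mixing complexity} is $MC(\cH)=\sqrt{|\cH||\cX|}/\mathrm d_{\min}$.

The next claim is a known consequence of Forster's work \cite{For02}; see also \cite{She08}.
It shows that the superpolynomial bound in Corollary~\ref{cor:boolean} does not come from a part of the class with superpolynomial mixing complexity.

\begin{claim}
Every nonempty $\cH\subseteq\cH_{n,k}$, restricted to any nonempty $\cX\subseteq\{0,1\}^n$, has $MC(\cH)\le16(n+1)$.
\end{claim}
\begin{proof}
The matrix $(h(x))_{h,x}$ has sign rank at most $n+1$.
Forster \cite{For02} showed that there are then unit vectors $u_h,v_x$ with $h(x)=\sign\ip{u_h}{v_x}$ and $\sum_x\ip{u_h}{v_x}^2\ge|\cX|/(n+1)$ for every $h$.
Hence $\sum_{h,x}h(x)\ip{u_h}{v_x}\ge|\cH||\cX|/(n+1)$.
By Grothendieck's inequality, the vectors can be replaced by signs at the cost of a factor of $2$.
The signs split the matrix into four rectangles, and one of them satisfies $|e(S,T)-|S||T|/2|\ge|\cH||\cX|/(16(n+1))$.
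Dividing by $\sqrt{|S||T|}\le\sqrt{|\cH||\cX|}$ gives the claim.
\end{proof}

\subsection{Known and Unknown Distributions}
We use two published results.
First, halfspaces over $\{0,1\}^n$ can be learned to any constant error, under every distribution, with $\mathrm{poly}(n)$ statistical queries of tolerance $1/\mathrm{poly}(n)$ \cite{DV08}.
Second, suppose that $\cH$ can be learned under a known distribution with $m$ statistical queries of tolerance $\tau$.
Then it can be learned under that distribution with $O(\log|\cH|\log(m/\tau))$ bits and $\mathrm{poly}(m,1/\tau,\log|\cH|)$ examples \cite[Theorem~7]{SVW16}.

\begin{corollary}
Let $k=\omega(\log n)$ and $k=n^{o(1)}$.
Consider learning $\cH_{n,k}$ in one pass over polynomially many examples, with accuracy at least $3/4$ with probability at least $3/4$.
\begin{enumerate}
\item For every known distribution, $\mathrm{poly}(k,\log n)$ bits are enough.
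\item For an unknown distribution, $n^{1+o(1)}$ bits are enough and $n^{1-o(1)}$ bits are necessary.
\end{enumerate}
\end{corollary}
\begin{proof}
The first item follows from the two results above.
For the second, it is enough to store $O(\log|\cH_{n,k}|)$ examples and return a consistent hypothesis.
Conversely, a successful learner has expected accuracy at least $9/16$.
Since $\log(k/\log n)\to\infty$, Corollary~\ref{cor:boolean} shows that it uses more than $n^{1-\beta}$ bits, for every fixed $\beta>0$ and all large $n$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusions}
We proved that when the input distribution is unknown, learning a sparse neuron from polynomially many examples takes almost as much memory as holding a dense one.
Neither a short description of the target nor the absence of mixing guarantees that it can be learned in small space.
In our instances the difficulty lies in the dependencies among the inputs, most of which turn out to be irrelevant to the label.

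The result has three limitations, and each suggests a problem.
First, our bound on the number of examples is $n^{\Omega(\log k)}$.
This is superpolynomial, but it is smaller than the bounds of the form $|\cH|^{\Omega(1)}$ known for mixing classes.
We do not know whether $n^{\Omega(k)}$ examples are needed.
Second, the inputs in our instances are superpolynomially larger than the label, and the Boolean halfspaces have correspondingly large weights.
It would be interesting to know whether sparse halfspaces with polynomial weights, or short decision lists, also need $n^{\Omega(1)}$ bits.
Third, our passes read the examples in a fixed order, and the proof does not cover a new random order in every epoch.

\end{document}
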